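# How Much Test Data Can the Label Shift Efficiency Bound Withstand?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantification asks for the class proportions of $N$ unlabeled test samples, given $n$ labeled training samples. Chow [2022] computed the semiparametric efficiency bound for this task and followed it into the regime $N\gg n$. When $N/n$ is fixed, the bound is shared by every model with full tangent spaces. We ask how fast $N$ may grow before this stops being true, and what replaces the bound afterwards. We make two contributions.

First, for convex latent classes observed through Gaussian noise, we find the exact local minimax covariance in any dimension and for any number of classes. It equals Chow's bound for all polynomial growth of $N$. On the scale $N=n^{\kappa\log\log n}$ it descends a finite staircase of new bounds, whose steps are located by the Green function of the latent supports. One quantifier attains every step without knowing the supports.

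Second, under Cauchy noise the bound fails at polynomial growth. With two classes we find the sharp threshold. With finely divided classes the optimal error approaches $n^{-(1-u)/2}N^{-u/2}$, where $u$ is an explicit harmonic measure. This is polynomially smaller than both Chow's rate and the best rate from the test data alone.

## 1 Introduction

Unlabeled data are often much cheaper than labeled data. A health agency may hold a biomarker reading for every resident, but confirmed diagnoses for only a few hundred patients. If the readings within each diagnostic class have the same distribution in both groups, the agency can estimate the prevalence of each class. Standard theory predicts that the error is eventually governed by the labeled sample, so that further readings are useless. This paper determines, in two nonparametric models, how long that prediction remains correct.

Section 2 describes a blockwise quantifier. Section 3 states the models and the results, and Section 4 gives examples. The supporting lemmas are proved in the Appendix.

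### 1.1 Label Shift / Quantification

Under **label shift**, the class densities $p_0,\dots,p_m$ are common to training and test data, while the class proportions change from $\pi^{\rm tr}$ to an unknown $\pi^*$. **Adjusted Classify & Count (ACC)** estimates $\pi^*$ by matching the test mean of a function to a mixture of its class means [Forman, 2008]. Chow [2022] found the best such function and proved that it attains the efficiency bound

$$
\mathbf V^{\rm eff}(\tau)=\Big[\frac1\tau+\frac1{1-\tau}\sum_y\frac{(\pi_y^*)^2}{\pi_y^{\rm tr}}\Big]\Big(\mathcal I(\gamma^*)^{-1}-\mathcal I(\gamma^*;{\rm Cat})^{-1}\Big)+\frac1\tau\,\mathcal I(\pi^*;{\rm Cat})^{-1}.
$$

Here $\tau=N/(n+N)$. The two information matrices are those of the mixture and of the label, and $\gamma_y^*\propto\pi_y^*/\tau+(\pi_y^*)^2/\{(1-\tau)\pi_y^{\rm tr}\}$.

The bound is derived for fixed $\tau$. There the model is required to contain certain exponential tilts (Chow's Assumption B3), which puts the least favorable score in the tangent space. The bound is then carried over to $\tau_n\to1$ for quantifiers that are regular at every fixed $\tau$ and whose remainders stay negligible along $\tau_n$. Chow also states, without proof, that its limit is the bound for the problem in which the test density is known.

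Suppose we assume only that the tangent spaces are full, which is all that matters at fixed $\tau$. *For which growth rates of $N$ does the formula remain a lower bound for all quantifiers?*

There is a reason to expect a limit. A least favorable perturbation must change the classes while leaving their mixture almost fixed. A full tangent space supplies such perturbations to any fixed accuracy, but a large test set demands accuracy $\sqrt{n/N}$.

### 1.2 Existing Results

Efficient nonparametric estimation of mixture proportions goes back to Hall and Titterington [1984]. Later treatments of label shift include Tian, Zhang and Zhao [2023] and Lee, Ma and Zhao [2025]. In semi-supervised models where the covariate law and the conditional law vary independently, Xu, Witten and Shojaie [2025] show that the fixed-ratio bound tends to the bound for a known covariate law. Castelli and Cover [1996] compare the values of labeled and unlabeled samples in mixtures.

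The work closest to our Gaussian model is Aragam and Tai [2023]. They use unlabeled data only, from two Gaussian convolutions of measures on separated intervals. They show that learning the components to accuracy $\eta$ takes $(1/\eta)^{\Theta(\log\log(1/\eta))}$ samples. This suggests the scale on which the bound must eventually fail. It does not say whether the bound is exact before then, or what replaces it.

We borrow the following tools:

- the duality between perturbations and approximation [Donoho and Liu, 1991; Polyanskiy and Wu, 2019];
- Hermite polynomials as unbiased estimators [Cai and Low, 2011];
- polynomial approximation on sets with several components [Siciak, 1962; Fuchs, 1978].

### 1.3 Our Contribution

Theorem 3.6 gives the exact minimax covariance under Gaussian noise. As $N$ grows, the classes split into blocks at sharp thresholds. Between thresholds, the experiment is exactly as hard as if an oracle revealed the block of every test point. It is no easier, even though the latent structure may identify $\pi^*$ completely.

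Theorem 3.7 shows that under Cauchy noise the bound fails at polynomial growth. It also shows that the two samples together can achieve a rate that is faster than both $n^{-1/2}$ and the unlabeled rate.

These results do not contradict Chow's theorem, since we replace Assumption B3 by its first-order content and allow all quantifiers. They show that the extension to $\tau_n\to1$ cannot be read off from tangent spaces. The gains hold along every convergent sequence of parameters, so they are not superefficiency of Hodges type.

## 2 Methodology

### 2.1 Notation

Let $\mathcal Y=\{0,\dots,m\}$. We observe $n_y$ independent samples from class $y$, with $\sum_y n_y=n$, and $N$ independent test samples. Prevalence vectors have all $m+1$ coordinates.

In class $y$ the covariate is $X=Z+\varepsilon$. The latent variable $Z$ has law $G_y$, and the independent noise $\varepsilon$ has a known density $\varphi$. The parameter is $\theta=(\pi,G_0,\dots,G_m)$. At a reference value $\theta^*$ we write

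$$
p_y=\varphi*G_y^*,\qquad q=\sum_y\pi_y^*p_y,\qquad \mu_y=\pi_y^*G_y^*,\qquad c_y=\frac{(\pi_y^*)^2}{\pi_y^{\rm tr}}.
$$

Put $Kf(z)=\int f(x)\varphi(x-z)\,dx$, so that the class mean of $f$ is $\mathbb E_yf=\int Kf\,dG_y$. Sample means are $\widehat{\mathbb E}_y$ and $\widehat{\mathbb E}^{\rm te}$. We write $\|\cdot\|_S$ for the supremum norm on $S$, and $C$ for constants that may change from line to line. In formulas involving the Cauchy kernel, a bare $\pi$ is the circle constant.

### 2.2 ACC for a Block of Classes

For $B\subset\mathcal Y$, with linearly independent class densities, define

$$
f_B=\Big(\frac{p_y}{\sum_{j\in B}c_jp_j}\Big)_{y\in B},\qquad A_B=(\mathbb E_yf_B)_{y\in B},\qquad W_B=A_B^{-1}-\operatorname{diag}(c_y)_{y\in B}.
$$

The matrix $A_B$ is symmetric positive definite and equals $\sum_{y\in B}c_y\mathbb E_y[f_Bf_B^T]$. Therefore

$$
\sum_{y\in B}c_y\operatorname{Var}_y[A_B^{-1}f_B]=W_B. \tag{1}
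$$

Our densities are everywhere positive, so the null space of $W_B$ consists of the constant vectors. For a partition $\mathcal B$ of $\mathcal Y$, let $W_{\mathcal B}$ be block diagonal with blocks $W_B$. Its rank is $m+1-|\mathcal B|$.

The function $f_{\mathcal Y}$ is an affine image of Chow's optimal score at $\gamma^*\propto c$. Thus $W_{\mathcal Y}$, with row and column $0$ deleted, is $\lim_{\tau\to1}(1-\tau)\mathbf V^{\rm eff}(\tau)$. We call $W_{\mathcal Y}$ **Chow's bound**.

### 2.3 A Concise Description of the Quantifier

For Gaussian noise, put

$$
L=\frac{\log N}{\log\log N},\qquad r=\Big\lceil \frac{L}{\sqrt{\log L}}\Big\rceil,\qquad k=\lfloor L\rfloor-r .
$$

Write $(H)_{<j}$ for the Taylor polynomial of $H$ at the origin of degree less than $j$. For a polynomial $P$, put $P^\dagger(x)=\mathbb E\,P(x+i\varepsilon)$. Then $KP^\dagger=P$.

> **Step 1.** Set aside $\lceil\sqrt n\rceil$ points from each of the $m+2$ samples. Use them to form estimates $\tilde p_y$ and $\tilde\pi$, and convex sets $\tilde S_y$ that cover the latent supports (Lemma 6.1). Let $\tilde f_B$ be the plug-in version of $f_B$.
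>
> **Step 2.** Call $B$ *resolved* if some real polynomial $R_B$ of degree at most $k$ satisfies $|R_B-\mathbf 1\{y\in B\}|\le 1/(\sqrt n\log n)$ on $\tilde S_y$ for every $y$. Take the minimal nonempty resolved sets as blocks.
>
> **Step 3.** For a block $B\ne\mathcal Y$, set $h_B=\big(R_B\cdot(K\tilde f_B)_{<r}\big)^\dagger$. For $B=\mathcal Y$, set $h_B=\tilde f_B$.
>
> **Step 4.** On the remaining data, solve $\widehat{\mathbb E}^{\rm te}h_B=\sum_{y\in B}\hat\pi_y\,\widehat{\mathbb E}_y\tilde f_B$ for each block.

If the blocks do not form a partition, or a step is undefined, output the uniform vector. Forcing the single block $\mathcal Y$ gives the **one-block quantifier**. It is a version of Chow's procedure and is defined for any noise.

## 3 Theoretical Results

### 3.1 Derivation Roadmap

The upper bounds come from explicit quantifiers. For the lower bounds, an energy identity turns the existence of least favorable perturbations into a property of holomorphic functions, which we call rigidity. We then establish rigidity separately for each noise.

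### 3.2 Model Specification

We assume throughout:

- **A1.** $\pi_y^*>0$, $n_y/n\to\pi_y^{\rm tr}>0$, and $N/n\to\infty$.
- **A2.** The densities $p_0,\dots,p_m$ are linearly independent.

**Gaussian model.** The noise is standard normal in $\mathbb R^d$. Each $G_y$ belongs to the same class $\mathcal G$, defined by fixed positive constants $r_0,R_0,c_0$. A law belongs to $\mathcal G$ if:

- its support is convex, contains a ball of radius $r_0$, and lies in $\{|z|\le R_0\}$;
- on its support, it dominates $c_0$ times Lebesgue measure.

The supports are unknown and may overlap. We assume that $G_y^*$ dominates $2c_0$ times Lebesgue measure on its support $S_y$.

Let $S=\bigcup_yS_y$. Its **Green function**, or Siciak extremal function, is

$$
V(z)=\sup\Big\{\frac{\log|P(z)|}{\deg P}:\ \|P\|_S\le1,\ \deg P\ge1\Big\},\qquad z\in\mathbb C^d .
$$

It is continuous, vanishes exactly on $S$, and tends to infinity with $|z|$. Let $\mathcal B_t$ be the partition that groups $y$ with $j$ when $S_y$ and $S_j$ lie in the same component of $\{V<t\}$. This partition coarsens as $t$ grows and equals $\{\mathcal Y\}$ for large $t$, including $t=\infty$. It changes at no more than $m$ **critical levels**.

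**Cauchy model.** Here $d=1$ and $\varphi(x)=1/\{\pi(1+x^2)\}$. Fix $\delta>0$. Known closed intervals $S_y$ with disjoint interiors tile $\{|z|\ge\delta\}$, and $G_y$ is any law on $S_y$. We assume that $G_y^*$ has a density bounded below on bounded subsets of $S_y$. Let $\pi_+$ be the total prevalence of the classes on the positive side, and put

$$
u=\frac2\pi\arccos\frac1{\cosh(\pi\delta/2)}\in(0,1).
$$

This is the harmonic measure, at the origin, of the lines $\operatorname{Im}z=\pm1$ in the strip between them slit along $\{|x|\ge\delta\}$.

**Criteria.** Parameters converge when the prevalences converge and the latent laws converge in total variation. We call $W$ the **exact bound** at $\theta^*$ if both of the following hold.

- **(L)** For every quantifier $\tilde\pi$, every neighborhood $\mathcal U$ of $\theta^*$, and every bounded continuous loss $\Psi\ge0$ with symmetric convex sublevel sets,
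$$
\liminf_n\sup_{\theta\in\mathcal U}\mathbb E_\theta\Psi\big(\sqrt n(\tilde\pi-\pi)\big)\ge\mathbb E\Psi\big(\mathcal N(0,W)\big).
$$
- **(U)** Some quantifier satisfies $\sqrt n(\hat\pi-\pi_n)\Rightarrow\mathcal N(0,W)$ under every sequence $\theta_n\to\theta^*$.

The **optimal exponent** is the supremum of those $e$ for which some estimator of $\pi_+$ has error $o_P(n^{-e})$ under every sequence $\theta_n\to\theta^*$.

### 3.3 Intermediate Results

**Lemma 3.1 (Full Tangent Spaces).** *Let $f\in L^2(p_y)$, with norm $\|f\|$. Then $Kf$ extends holomorphically to $\mathbb C^d$ in the Gaussian model, and to $|\operatorname{Im}z|<1$ in the Cauchy model. On compact sets $|Kf|\le C\|f\|$, and $Kf=0$ implies $f=0$. In the Gaussian model, on every fixed ball,*

$$
|Kf-(Kf)_{<j}|\le C^jj^{-j/2}\|f\|. \tag{2}
$$

*In both models, the scores of the submodels $(1+t\phi)G_y^*$, with $\phi$ bounded and centered, are dense among the mean-zero elements of $L^2(p_y)$.*

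At any fixed $\tau$, both models therefore have the efficiency bound $\mathbf V^{\rm eff}(\tau)$.

Let $b$ and $M$ be sequences with $b\to\infty$ and $M/b\to\infty$. Suppose that, along a subsequence, $f_y^{(n)}\rightharpoonup f_y$ weakly in $L^2(p_y)$, and that functions $g^{(n)}$ satisfy

$$
\|g^{(n)}\|_{L^2(q)}=O(M/b),\qquad \|Kg^{(n)}-Kf_y^{(n)}\|_{L^1(\mu_y)}=O(1/b)\quad\text{for all }y. \tag{3}
$$

We call a partition $\mathcal B$ **rigid at $(b,M)$** if this always forces $f_y=f_j$ whenever $y$ and $j$ share a block.

**Lemma 3.2 (Invisible Perturbations).** *Let $\mathcal B$ be rigid at $(b,M)$. Suppose that $\int v_y^2/p_y<\infty$ for all $y$, and that $\sum_{y\in B}v_y=0$ for every block. Then there are functions $\phi_y$, depending on $n$, with $|\phi_y|\le b$, such that $v_y^\phi=\varphi*(\phi_y\mu_y)$ satisfy*

$$
\int\frac{(v_y^\phi-v_y)^2}{p_y}\to0,\qquad \int\frac{\big(\sum_yv_y^\phi\big)^2}{q}=o\Big(\frac{b^2}{M^2}\Big).
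$$

**Lemma 3.3 (From Rigidity to the Bound).** *If $\mathcal B$ is rigid at $(b,\sqrt N)$ for some $b=o(\sqrt n)$, then (L) holds with $W=W_{\mathcal B}$. This remains true if the supports are known.*

**Lemma 3.4 (Gaussian Rigidity).** *For $0<t<s<\infty$, the partition $\mathcal B_t$ is rigid at $(e^{sL},\sqrt N)$.*

**Lemma 3.5 (Cauchy Rigidity).** *Suppose there are two classes. For $u<s<1$ and any $M\to\infty$, the partition $\{\mathcal Y\}$ is rigid at $(M^s,M)$.*

### 3.4 Main Results

**Theorem 3.6 (A Staircase of Efficiency Bounds).** *In the Gaussian model, suppose that*

$$
\frac{\log N}{\log n\,\log\log N}\to\kappa\in[0,\infty),
$$

*and that $t=1/(2\kappa)$ is not a critical level. Then the exact bound at $\theta^*$ is $W_{\mathcal B_t}$. It is attained by the quantifier of Section 2.3.*

Polynomial growth corresponds to $\kappa=0$, where the exact bound is Chow's. For $\kappa>0$ the hypothesis reads $N=n^{(\kappa+o(1))\log\log n}$. The location of the steps depends only on the supports, and not on the latent densities or the prevalences.

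If the supports are pairwise disjoint, the blocks are singletons for large $\kappa$ and the bound is zero. In that case the fixed-$\tau$ bounds converge to the top of the staircase, whereas the problem with known test density lies at its bottom.

**Theorem 3.7 (Polynomial Thresholds and Combined Rates).** *In the Cauchy model, suppose that $\log N/\log n\to\beta\in(1,\infty)$.*

*(a) If only the test data may be used, the optimal exponent is $\beta u/2$ for every tiling.*

*(b) With two classes, the optimal exponent is $\max(1,\beta u)/2$. If $\beta u<1$, the exact bound is Chow's bound.*

*(c) For every tiling, the optimal exponent is at most*

$$
e^*=\frac{(1-u)+\beta u}{2}.
$$

*For every $\eta>0$ there are $h,R>0$, depending only on $(\delta,\beta,\eta)$, with the following property. If every $S_y$ that meets $[-R,R]$ has length at most $h$, the optimal exponent is at least $e^*-\eta$.*

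Part (a) serves as a benchmark. Note that $e^*>\max(1,\beta u)/2$ for all $\beta>1$ and $\delta>0$. Hence any polynomial excess of test data breaks the bound once the classes are fine enough. The target $\pi_+$ does not involve the subdivision, yet training samples from the subclasses improve its rate of estimation.

### 3.5 Proof of Main Results

**Proof of Theorem 3.6.** Write $\mathcal B=\mathcal B_t$.

*Lower bound.* Choose $t_0<s<t$ with $\mathcal B_{t_0}=\mathcal B$. Since $L/\log n\to\kappa$, we have $e^{sL}=o(\sqrt n)$. Lemmas 3.4 and 3.3 give (L).

*The blocks are recovered.* Fix $\theta_n\to\theta^*$. By Lemma 6.1, we may work on events of probability tending to one on which $\tilde S_y$ covers the current support and converges to $S_y$ in Hausdorff distance.

Suppose that $\mathcal B\ne\{\mathcal Y\}$, so that $\kappa>0$. Choose $t<t'<t''$ with $\mathcal B_{t''}=\mathcal B$. By Lemma 6.2(a), every union of blocks is resolved for large $n$, because $e^{-t'k}=n^{-\kappa t'+o(1)}$ and $\kappa t'>1/2$. The set $\mathcal Y$ is always resolved.

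Conversely, suppose that $B$ is resolved along a subsequence. The convex set $\tilde S_y$ contains a homothetic copy of $S_y$ with ratio tending to one. The Bernstein–Walsh inequality for that copy gives

$$
\|R_B-\mathbf 1\{y\in B\}\|_{S_y}\le e^{o(k)}n^{-1/2}\le e^{-sk}.
$$

Lemma 6.2(b), with constant polynomials $Q_y$, shows that $B$ is a union of blocks. Thus Step 2 returns $\mathcal B$.

*The test means are accurate.* Condition on Step 1. The functions $\tilde f_B$ are bounded by a constant. We claim that

$$
\widehat{\mathbb E}^{\rm te}h_B=\sum_{y\in B}\pi_{n,y}\,\mathbb E_y\tilde f_B+o_P(n^{-1/2}). \tag{4}
$$

For $B=\mathcal Y$ this follows from $N/n\to\infty$.

Otherwise $\kappa>0$, so $\log n=O(L)$. Let $P$ be a coordinate of $R_B\cdot(K\tilde f_B)_{<r}$. Since $KP^\dagger=P$, Step 2 and (2) bound the bias by

$$
\frac{C}{\sqrt n\log n}+C^rr^{-r/2}=o(n^{-1/2}),
$$

where we used $r\log r\sim L\sqrt{\log L}$.

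The polynomial $P$ has degree at most $L$ and is bounded on a fixed real ball. By the Bernstein–Walsh and Cauchy inequalities, its Taylor coefficients $P_\alpha(z)$ at points $|z|\le R_0$ are at most $C^L$ in modulus. Orthogonality of the Hermite polynomials gives

$$
\mathbb E\,P^\dagger(z+\varepsilon)^2=\sum_\alpha\alpha!\,P_\alpha(z)^2\le C^LL^L=N\,C^Le^{-L\log\log\log N}.
$$

The variance of the test mean is therefore $o(1/n)$, which proves (4).

*The limit law.* Step 4 and (4) give

$$
(\widehat{\mathbb E}_y\tilde f_B)_{y\in B}\,(\hat\pi-\pi_n)_B=-\sum_{y\in B}\pi_{n,y}(\widehat{\mathbb E}_y-\mathbb E_y)\tilde f_B+o_P(n^{-1/2}).
$$

The functions $\tilde f_B$ converge to $f_B$ in $L^2(p_y)$, in probability, and the class densities converge in $L^1$. So the matrix on the left tends to $A_B$. By Lindeberg's theorem and (1), the limit law for this block is $\mathcal N(0,W_B)$. Different blocks use independent training samples, and (U) follows. ∎

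The last paragraph also proves (U), with $W=W_{\mathcal Y}$, for the one-block quantifier in the Cauchy model.

**Proof of Theorem 3.7.**

*The exact bound in (b).* If $\beta u<1$, choose $u<s<1/\beta$. Then $b=N^{s/2}=o(\sqrt n)$, and Lemmas 3.5 and 3.3 give (L). We have just noted (U).

*Upper limits on the exponents.* Merge the classes on each side into two classes, labeled $+$ and $-$. Fix $u<s<1$ and put $b=M^s$. Apply Lemma 3.2 with $v_+=-v_-=\min(p_+,p_-)$.

Multiply every $\mu_y$ by $1+\rho\phi$, where $\rho b\to0$, and renormalize. The resulting parameters tend to $\theta^*$, and $\pi_+$ moves by $(1+o(1))\rho\int v_+$. For one observation, the chi-squared divergence from $\theta^*$ is

- $o(\rho^2b^2/M^2)$ in the test sample;
- $O(\rho^2b^2)$ in each training class, for any tiling;
- $O(\rho^2)$ in each training class, if there are only two classes.

We make the following choices.

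| Part | $M$ | $\rho$ |
|---|---|---|
| (a) | $\sqrt N$ | $1/(b\log n)$ |
| (b) | $\sqrt N$ | $\min(n^{-1/2},1/b)/\log n$ |
| (c) | $\sqrt{N/n}$ | $1/(b\sqrt n)$ |

In each case, the chi-squared divergence of all the available data is bounded. The perturbed laws are therefore contiguous to the unperturbed ones, and no estimator has error $o_P(\rho)$ under both. Letting $s\downarrow u$ gives the three upper limits.

*Attainment in (a) and (b).* Take $f$ from Lemma 6.3 with $e^\ell=\sqrt N$. Then $\widehat{\mathbb E}^{\rm te}f$ estimates $\pi_+$ with error $O_P(N^{-(u-6\eta)/2})$, and $\eta$ is arbitrary. The one-block quantifier gives the exponent $1/2$.

*Attainment in (c).* Now take $e^\ell=\sqrt{N/n}$ in Lemma 6.3, and write $F=Kf$ and $\chi=\mathbf 1_{(0,\infty)}$. The plan is to estimate the bias of $\widehat{\mathbb E}^{\rm te}f$ from the training data, one class at a time.

With $\Lambda=2/(\beta-1)$, we have $e^{-\Lambda\ell}\le n^{-1/2}$ for large $n$. Choose $R>\delta$ with $\eta R^2\ge\Lambda$. We construct bounded functions $f_y$ such that

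$$
\|f_y\|_\infty\le Ce^{-(u-4\eta)\ell},\qquad \|F-\chi-Kf_y\|_{S_y}\le Cn^{-1/2}e^{-(u-4\eta)\ell}. \tag{5}
$$

If $S_y$ misses $[-R,R]$, then $f_y=0$ works by Lemma 6.3(b).

Otherwise pick $z_y\in S_y\cap[-R,R]$ and put

$$
\zeta(z)=\frac{z-z_y}{z-z_y+2i}.
$$

Take $\varrho$ from Lemma 6.3(c) and let $\varrho_1=\varrho/4$. The set $\{|\zeta|\le\varrho_1\}$ lies within distance $\varrho$ of $z_y$. On it we can therefore expand

$$
F-\chi(z_y)=\sum_{j\ge0}a_j\zeta^j,\qquad |a_j|\le Ce^{-(u-3\eta)\ell}\varrho_1^{-j}.
$$

Let $J=\lceil\eta\ell/\log(1/\varrho_1)\rceil$, and define

$$
f_y(x)=\operatorname{Re}\sum_{j<J}a_j\,\zeta(x-i)^j .
$$

The function $\zeta$ is holomorphic and bounded by one on $\operatorname{Im}z\ge-1$. This gives the first bound in (5). By the Poisson formula, it also gives $Kf_y=\operatorname{Re}\sum_{j<J}a_j\zeta^j$ on the real line.

Take $h=\varrho_1^{1+\Lambda/\eta}$. On $S_y$ we have $|\zeta|\le h/2$, so the tail of the series is at most $Ce^{-(u-3\eta)\ell}e^{-\Lambda\ell}$. This gives the second bound in (5).

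Let $\hat\pi$ be the one-block quantifier, whose error is $O_P(n^{-1/2})$, and set

$$
\hat\pi_+^{\rm new}=\widehat{\mathbb E}^{\rm te}f-\sum_y\hat\pi_y\,\widehat{\mathbb E}_yf_y .
$$

Its error is at most

$$
O_P\Big(\frac{\|f\|_\infty}{\sqrt N}+\frac{\max_y\|f_y\|_\infty}{\sqrt n}\Big)+\max_y\|F-\chi-Kf_y\|_{S_y}
=O_P\big(n^{-1/2}e^{-(u-6\eta)\ell}\big).
$$

The exponent is thus at least $e^*-3(\beta-1)\eta$. Rescaling $\eta$ completes the proof. ∎

## 4 Examples

For $d=1$, the function $V$ is, up to an additive constant, the logarithmic potential of a measure on $S$. Hence $V(x+iy)\ge V(x)$. Two neighboring intervals therefore join at the level equal to the maximum of $V$ on the gap between them.

**Two Gaussian classes.** For supports $\pm[\delta,R]$, that maximum is $\frac12\log\frac{R+\delta}{R-\delta}$. The exact bound is Chow's for $\kappa<1/\log\frac{R+\delta}{R-\delta}$, and zero above this value.

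**Four Gaussian classes.** The supports $\pm[5,10]$ and $\pm[11,14]$ form the set where $|T|\le1$, for

$$
T(x)=1+\frac{(x^2-25)(x^2-196)}{3600}.
$$

On the gaps, $V=\frac14\operatorname{arccosh}|T|$. The critical levels are $\frac14\log\frac92$ and $\frac14\log\frac{32}{25}$.

| Range of $\kappa$ | Blocks | Rank of the exact bound |
|---|---|---|
| below $2/\log\frac92\approx1.33$ | one block | 3 |
| between the two thresholds | left pair and right pair | 2 |
| above $2/\log\frac{32}{25}\approx8.10$ | four singletons | 0 |

**Cauchy noise.** Let $\delta=\frac2\pi\log(1+\sqrt2)$, so that $u=1/2$. The optimal exponents are as follows.

| Test size | Test data alone | Two classes | Limit of fine tilings |
|---|---|---|---|
| $N=n^{3/2}$ | $3/8$ | $1/2$, with Chow's constant | $5/8$ |
| $N=n^3$ | $3/4$ | $3/4$ | $1$ |

## 5 Conclusion

Full tangent spaces determine the label shift bound at a fixed sample ratio, but they do not determine how much test data it withstands. Under Gaussian noise it survives all polynomial growth and then gives way to a finite sequence of exact blockwise bounds. Under Cauchy noise it can fail at any polynomial excess, and the two samples can combine at a faster rate.

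We have not treated the critical levels themselves. For a fixed Cauchy tiling with more than two classes, we have bounds on the optimal exponent but not its value. The Gaussian thresholds involve iterated logarithms, and we make no claim about moderate sample sizes.

## 6 Appendix

### 6.1 Lemmas

We use three classical facts about a finite union $S$ of convex bodies in $\mathbb R^d$. See Klimek [1991] and Levenberg [2006] for the first two, and for the properties of $V$ stated earlier.

- **Bernstein–Walsh inequality.** If $\deg P\le k$, then $|P(z)|\le\|P\|_Se^{kV(z)}$.
- **Siciak's theorem.** If $H$ is holomorphic on $\{V<t\}$, its best uniform approximation on $S$ by polynomials of degree $k$ has error at most $e^{-(t-o(1))k}$.
- **Markov's inequality** [Wilhelmsen, 1974]. On a convex body, $\|\nabla P\|_\infty\le Ck^2\|P\|_\infty$ when $\deg P\le k$. Hence $|P|\ge\|P\|_\infty/2$ on a homothetic copy of ratio of order $k^{-2}$, so $\|P\|_\infty\le Ck^{2d}\|P\|_{L^1}$.

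**Lemma 6.1 (Pilot Estimates).** *Step 1 can be carried out so that, under every sequence $\theta_n\to\theta^*$, we have $\tilde p_y\to p_y$ in $L^1$ and $\tilde\pi\to\pi^*$, in probability. In the Gaussian model, $\tilde S_y\to S_y$ in Hausdorff distance, in probability, and $\tilde S_y$ contains the support of $G_{n,y}$ with probability tending to one.*

**Lemma 6.2 (Polynomial Separation).** *In the Gaussian model, the following hold.*

*(a) Let $B$ be a union of blocks of $\mathcal B_t$, and let $t'<t$. There are neighborhoods of the sets $S_y$ and real polynomials of degree at most $k$ that approximate $\mathbf 1\{y\in B\}$ on those neighborhoods within $e^{-t'k}$, for all large $k$.*

*(b) Let $k\to\infty$, $1\le r=o(k)$ and $s>t$. Suppose that $\deg P\le k$, $\deg Q_y<r$, and $\|P-Q_y\|_{S_y}\le e^{-sk}$ for all $y$. If $y$ and $j$ share a block of $\mathcal B_t$, then $Q_y-Q_j\to0$ uniformly on bounded sets.*

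**Lemma 6.3 (Approximating the Step under Cauchy Noise).** *Fix $0<\eta<u/6$. For all large $\ell$ there is a real function $f$ such that, with $F=Kf$ and $\chi=\mathbf 1_{(0,\infty)}$:*

*(a) $\|f\|_\infty\le Ce^{(1-u+6\eta)\ell}$;*

*(b) $|F(x)-\chi(x)|\le Ce^{-(u-\eta+\eta x^2)\ell}$ for $|x|\ge\delta$;*

*(c) for each $R$ there is $\varrho\in(0,1)$, independent of $\ell$, such that $|F(z)-\chi(x)|\le Ce^{-(u-3\eta)\ell}$ whenever $\delta\le|x|\le R$, $z\in\mathbb C$ and $|z-x|\le\varrho$.*

### 6.2 Proofs

**Proof of Lemma 3.1.** In the Gaussian model, Jensen's inequality gives $p_y\ge C^{-1}\varphi(\cdot-m_y)$, where $m_y$ is the mean of $G_y^*$. By Cauchy–Schwarz, $Kf$ is entire and

$$
|Kf(z)|\le C\|f\|e^{|z-m_y|^2/2}\le C\|f\|e^{|z|^2}.
$$

Cauchy's estimate at radius $\sqrt j$ bounds the homogeneous part of degree $j$ by $C\|f\|(e|z|/\sqrt j)^j$. Summing gives (2). Injectivity is uniqueness for the Laplace transform of $f\varphi$.

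In the Cauchy model, $p_y\ge C^{-1}\varphi$, and $|\varphi(x-z)|\le C\varphi(x)$ for $z$ in a compact subset of the strip. This gives the extension and its bound. On the real line, $Kf$ is the Poisson integral of $f$ at height one. If it vanishes, the Poisson integral vanishes at all greater heights by the semigroup property, and then everywhere by harmonicity. Hence $f=0$.

Finally, let $f$ be orthogonal to all the scores $\varphi*(\phi G_y^*)/p_y$. Then $Kf$ is constant almost everywhere on $S_y$. By analyticity it is constant everywhere, so $f$ is constant. ∎

**Proof of Lemma 3.2.** Over the set $\{|\phi_y|\le b\text{ for all }y\}$, minimize

$$
J(\phi)=\sum_y\int\frac{(v_y^\phi-v_y)^2}{p_y}+\frac{M^2}{b^2}\int\frac{\big(\sum_yv_y^\phi\big)^2}{q}.
$$

The set is convex and weakly compact in $\bigoplus_yL^2(\mu_y)$, and $J$ is convex and continuous. So a minimizer $\phi$ exists. Put

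$$
f_y^{(n)}=\frac{v_y-v_y^\phi}{p_y},\qquad g^{(n)}=\frac{M^2}{b^2}\,\frac{\sum_yv_y^\phi}{q}.
$$

Then

$$
J(\phi)=\sum_y\|f_y^{(n)}\|_{L^2(p_y)}^2+\frac{b^2}{M^2}\|g^{(n)}\|^2_{L^2(q)}\le J(0).
$$

The first-order condition says that $\phi$ maximizes the linear functional

$$
\phi'\mapsto\sum_y\int\phi_y'\,(Kf_y^{(n)}-Kg^{(n)})\,d\mu_y
$$

over the same set. Its maximum is $b\sum_y\|Kf_y^{(n)}-Kg^{(n)}\|_{L^1(\mu_y)}$. Its value at $\phi$ is

$$
\sum_y\int v_y^\phi(f_y^{(n)}-g^{(n)})=\sum_y\int v_yf_y^{(n)}-J(\phi).
$$

We obtain the energy identity

$$
J(\phi)+b\sum_y\|Kf_y^{(n)}-Kg^{(n)}\|_{L^1(\mu_y)}=\sum_y\int v_yf_y^{(n)}. \tag{6}
$$

The right side is bounded, so (3) holds. Every subsequence has a further subsequence along which all the $f_y^{(n)}$ converge weakly. By rigidity, their limits agree within blocks. Since the $v_y$ sum to zero in each block, the right side of (6) tends to zero along that subsequence. Hence $J(\phi)\to0$. ∎

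**Proof of Lemma 3.3.** Write $W=W_{\mathcal B}$. For $a\in\mathbb R^{m+1}$ and $y\in B$, put

$$
\lambda_B=A_B^{-1}a_B,\qquad F_B^a=\lambda_B^Tf_B,\qquad v_y^a=p_y(\lambda_y-c_yF_B^a).
$$

Then $\mathbb E_yF_B^a=a_y$, $\sum_{y\in B}v_y^a=0$, and $\int v_y^a=(Wa)_y$. Apply Lemma 3.2 with $M=\sqrt N$ to a basis of vectors $a$, and extend linearly to obtain $\phi^a$.

Define $\theta_n(a)$ by replacing $\mu_y$ with $(1+\phi_y^a/\sqrt n)\mu_y$ and renormalizing the total mass. The multipliers tend to one uniformly. So $\theta_n(a)$ eventually lies in the model, keeps the same supports, and tends to $\theta^*$. The total mass before renormalization is $1+o(b/\sqrt{nN})$. Therefore

$$
\sqrt n\,(\pi_n(a)-\pi^*)\to Wa .
$$

The test density changes by chi-squared divergence $o(b^2/(nN))=o(1/N)$. The likelihood ratio of the whole test sample thus tends to one.

For the training densities,

$$
\sqrt n\Big(\frac{p_{y,n}}{p_y}-1\Big)\to-\frac{c_y}{\pi_y^*}(F_B^a-a_y)\quad\text{in }L^2(p_y).
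$$

This implies local asymptotic normality [van der Vaart and Wellner, 1996, Lemma 3.10.11]. By (1), the squared norm of the local parameter $a$ is

$$
\sum_B\sum_{y\in B}c_y\operatorname{Var}_yF_B^a=a^TWa .
$$

In the limit experiment one observes $\mathcal N(Wa,W)$ and estimates $Wa$. The local asymptotic minimax theorem [ibid., Theorem 3.11.5], with $a$ ranging over the orthogonal complement of the null space of $W$, gives (L). ∎

**Proof of Lemma 6.1.** Use Gaussian kernel density estimates with bandwidth $n^{-1/(4d)}$ for the classes and for the test density. They are consistent in $L^1$, uniformly over any $L^1$-compact set of densities. Let $\tilde\pi$ minimize $\|\tilde q-\sum_y\pi_y\tilde p_y\|_1$ over the simplex. It is consistent by A2.

Every sequence in $\mathcal G$ has a subsequence whose laws converge weakly and whose supports converge in Hausdorff distance. The limiting law is carried by the limiting convex body and dominates $c_0$ times Lebesgue measure on it. So $\mathcal G$ is compact, and the support depends continuously on the law.

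The map $G\mapsto\varphi*G$ is continuous and injective into $L^1$, so its inverse on the image of $\mathcal G$ is uniformly continuous. A minimum distance fit to $\tilde p_y$ therefore estimates the support consistently, uniformly over $\mathcal G$. Enlarge the fitted support by a deterministic radius that tends to zero slowly enough. ∎

**Proof of Lemma 6.2.** (a) Let $H$ equal one on the components of $\{V<t\}$ that meet $\bigcup_{y\in B}S_y$, and zero on the others. Fix $t'<t_1<t$. Siciak's theorem gives polynomials $R_k$, which we may take real, with $\|R_k-H\|_S\le Ce^{-t_1k}$.

By the Bernstein–Walsh inequality, $|R_{k+1}-R_k|\le Ce^{-(t_1-\eta)k}$ on $\{V<\eta\}$. So $R_k$ converges there, at this rate, to a holomorphic function. The limit agrees with $H$ on $S_y$, and hence on a connected neighborhood of $S_y$. Take $\eta<t_1-t'$.

(b) Fix $\eta>0$ with $t+2\eta<s$. Choose a radius such that the polydiscs of that radius around points of $S_y$ lie where the Green function of $S_y$ is below $\eta$. The Bernstein–Walsh and Cauchy inequalities, with $r=o(k)$, give

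$$
\frac{|\partial^\alpha(P-Q_y)(w)|}{\alpha!}\le e^{(2\eta-s)k}\qquad(w\in S_y,\ |\alpha|\le r). \tag{7}
$$

Put $P_\alpha=\partial^\alpha P/\alpha!$ and $T_w(z)=\sum_{|\alpha|<r}P_\alpha(w)(z-w)^\alpha$. By (7), $T_w-Q_y\to0$ on bounded sets when $w\in S_y$.

For $|\alpha|=r$, the derivative $\partial^\alpha Q_y$ vanishes for every $y$. Thus (7) bounds $P_\alpha$ on all of $S$. By the Bernstein–Walsh inequality,

$$
|P_\alpha|\le e^{(t+2\eta-s)k}\quad\text{on }\{V<t\},\qquad |\alpha|=r.
$$

Join a point of $S_y$ to a point of $S_j$ by a fixed polygonal path in $\{V<t\}$. The derivative of $T_w$ with respect to its center telescopes:

$$
\partial_{w_i}T_w(z)=\sum_{|\alpha|=r-1}(\alpha_i+1)\,P_{\alpha+e_i}(w)\,(z-w)^\alpha .
$$

Along the path, and for bounded $z$, this is at most $e^{o(k)}e^{(t+2\eta-s)k}\to0$ in modulus. Integrating along the path gives $Q_y-Q_j\to0$. ∎

**Proof of Lemma 3.4.** Assume (3), with $b=e^{sL}$ and $M=\sqrt N$. Choose $\eta>0$ with $(1+\eta)t<s$. In this proof, put $k=\lceil(1+\eta)L\rceil$ and

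$$
P=(Kg^{(n)})_{<k},\qquad Q_y=(Kf_y^{(n)})_{<r},
$$

with $r$ as in Section 2.3. By (2), the two truncation errors on a fixed ball are at most

$$
b^{-1}N^{1/2}N^{-(1+\eta)/2+o(1)}\qquad\text{and}\qquad e^{-(1/2+o(1))L\sqrt{\log L}} .
$$

Both are $o(1/b)$. Since $\mu_y$ dominates a multiple of Lebesgue measure on $S_y$, we get $\|P-Q_y\|_{L^1(S_y)}=O(1/b)$. Markov's inequality then gives

$$
\|P-Q_y\|_{S_y}\le Ck^{2d}/b\le e^{-s'k}\quad\text{for some }s'>t.
$$

If $y$ and $j$ share a block, Lemma 6.2(b) yields $Kf_y^{(n)}-Kf_j^{(n)}\to0$ locally uniformly. Evaluation of $Kf$ at a point is a bounded linear functional, so $Kf_y=Kf_j$. Injectivity gives $f_y=f_j$. ∎

**Proof of Lemma 3.5.** Assume (3), with $b=M^s$. Write $F=Kg^{(n)}$, $H_y=Kf_y^{(n)}$ and $D=H_1-H_0$. On compact subsets of the strip, $|F|\le CM/b$ and $|H_y|\le C$. By Vitali's theorem, $D$ converges locally uniformly to $D_\infty=Kf_1-Kf_0$.

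On a bounded interval $I\subset S_y$, the Gagliardo–Nirenberg inequality gives, for every $j\ge2$,

$$
\|F-H_y\|_{C^1(I)}\le C_j\|F-H_y\|_{L^1(I)}^{1-2/(j+1)}\|F-H_y\|_{C^j(I)}^{2/(j+1)}\le C_j\,b^{-1}M^{2/(j+1)}.
$$

The left side is therefore at most $M^{o(1)}/b$. Consider the Wronskian

$$
\Delta=(F-H_0)'D-(F-H_0)D'=(F-H_1)'D-(F-H_1)D'.
$$

The subharmonic function $\log(b|\Delta|)/\log M$ is at most $o(1)$ on bounded parts of both supports. It is at most $1+o(1)$ on compact subsets of the strip.

For $0<\sigma<1$ and $R>\delta+1$, define

$$
U(z)=\frac2\pi\operatorname{Re}\arccos\frac{\cosh(\pi z/2\sigma)}{\cosh(\pi\delta/2\sigma)}+\frac{\operatorname{Re}\cosh z}{\cosh R\,\cos1}
$$

on the rectangle $|\operatorname{Re}z|\le R$, $|\operatorname{Im}z|\le\sigma$. This function is continuous and nonnegative. It is harmonic off the two supports, and at least one on the boundary of the rectangle. The maximum principle gives $|\Delta|\le M^{U-s+o(1)}$ throughout the rectangle.

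For $\sigma$ close to one and $R$ large, the maximum of $U$ on $[-\delta-1,\delta+1]$ is close to $u$, and hence below $s$. So $\Delta\to0$ uniformly on a connected complex neighborhood of that segment.

Suppose that $D_\infty\not\equiv0$. In this neighborhood, choose a path from $S_0$ to $S_1$ that avoids the zeros of $D_\infty$. The ratio $(F-H_0)/D$ tends to zero at the start of the path and to one at its end. But its derivative is $\Delta/D^2$, which tends to zero uniformly along the path. This contradiction shows that $D_\infty\equiv0$, and so $f_0=f_1$. ∎

**Proof of Lemma 6.3.** The construction is modeled on the Dolph–Chebyshev and Kaiser windows of signal processing. Put

$$
\Phi(z)=\frac2\pi\arccos\frac{\cosh(\pi z/2)}{\cosh(\pi\delta/2)},\qquad \psi(z)=\cosh(\ell\Phi(z))\,e^{-\eta\ell z^2}.
$$

The function $(\arccos\zeta)^2$ is holomorphic off $(-\infty,-1]$, and our argument avoids this ray when $|\operatorname{Im}z|<2$. Hence $\psi$ is holomorphic in that strip.

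We have $\operatorname{Re}\arccos\cosh(\pi z/2)=\pi|\operatorname{Im}z|/2$. For $\vartheta\ge\pi/2$, the set $\{\operatorname{Re}\arccos\zeta\le\vartheta\}$ is star-shaped about the origin. It follows that $0\le\operatorname{Re}\Phi\le1+\eta$ when $|\operatorname{Im}z|\le1+\eta$.

On $|x|\ge\delta$, the function $\Phi$ is purely imaginary, so $|\psi(x)|\le e^{-\eta\ell x^2}$. On the gap, $\psi>0$ and $\Phi(0)=u$. Therefore

$$
I:=\int\psi\ge C^{-1}e^{(u-\eta)\ell}.
$$

Define $F(x)=I^{-1}\int_{-\infty}^x\psi$. Then $F$ is bounded uniformly in $\ell$, and (b) follows by integrating the tails. For (c), choose $\varrho$ so that $\operatorname{Re}\Phi\le\eta$ on the discs in question. There $|\psi|\le e^{2\eta\ell}$, and we integrate from $x$ to $z$.

It remains to find $f$. Shifting the contour to $\operatorname{Im}z=\pm(1+\eta)$ bounds the Fourier transform of $\psi$:

$$
|\hat\psi(\omega)|\le Ce^{(1+5\eta)\ell}e^{-(1+\eta)|\omega|}.
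$$

Let $g$ be the inverse Fourier transform of $(e^{|\omega|}-1)\hat\psi(\omega)/(i\omega I)$. It is real, and $\|g\|_\infty\le Ce^{(1+5\eta)\ell}/I$. Since $\hat\varphi(\omega)=e^{-|\omega|}$,

$$
(Kg)'=(\psi-K\psi)/I=(F-KF)'.
$$

Both $Kg$ and $F-KF$ vanish at $-\infty$. Thus $f=F+g$ satisfies $Kf=F$, and (a) holds. ∎
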